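# The sharp cost of fast multiplicative controls for the semilinear wave equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large a multiplicative control $v(x,t)$, acting on the whole of a smooth bounded domain of $\mathbb R^n$, must be to steer the Dirichlet wave equation between two states in a short time $T$. Suppose that the equation is undamped and that its nonlinearity is pointwise, Lipschitz and zero at the origin. Suppose also that both states are smooth, satisfy boundary compatibility conditions and have nondegenerate nodal sets. If the nodal sets differ, the least amplitude of an exact control is
$$T^{-2}\Big(\log\tfrac1T+\tfrac12\log\log\tfrac1T+O(1)\Big)^2 .$$
Approximate controls with a small fixed tolerance obey the same formula, unless the initial nodal set is contained in the final one. In that case they are asymptotically four times cheaper. The lower bounds also hold with a bounded damping and a nonlocal Lipschitz nonlinearity. The upper bounds come from a reachability criterion for the linear undamped equation. It is necessary and sufficient up to an additive constant, and it covers all smooth compatible states without zeros of infinite order.

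**Keywords:** Multiplicative control, semilinear wave equation, cost of fast controls, nodal sets.

## I. Introduction

Let $\Omega\subset\mathbb R^n$, $n\ge1$, be a bounded connected open set with smooth boundary. We consider the system
$$
\begin{cases}
w_{tt}=\Delta w+v(x,t)w-h(x)w_t+f(w) & \text{in }\Omega\times(0,T),\\
w=0&\text{on }\partial\Omega\times(0,T),\\
(w,w_t)(0)=y_0=(w_1,w_2),
\end{cases}\tag{1}
$$
where $h\in L^\infty(\Omega)$ and $f:L^2(\Omega)\to L^2(\Omega)$ is globally Lipschitz. All functions are real. The state $y(t)=(w(t),w_t(t))$ belongs to $H=H_0^1(\Omega)\times L^2(\Omega)$. A control is a measurable function $v$ with finite mean amplitude
$$\langle v\rangle=\frac1T\int_0^T\|v(\cdot,t)\|_{L^\infty(\Omega)}\,dt .$$
For a target $\theta=(\theta_1,\theta_2)$ and a tolerance $\epsilon\ge0$, we define the cost
$$M_\epsilon(T)=\inf\big\{\|v\|_{L^\infty(\Omega\times(0,T))}:\ \|y(T)-\theta\|_H\le\epsilon\big\}.$$
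We write $\overline M_\epsilon(T)$ for the corresponding infimum of $\langle v\rangle$, so that $\overline M_\epsilon\le M_\epsilon$. Our aim is to find the behaviour of these costs as $T\to0$.

Multiplicative controllability of waves goes back to Ball, Marsden and Slemrod [2]; see also [3, 8, 11]. Our starting point is Theorem 1 of Ouzahra [12]. It shows that a target with $\theta_1=w_1$ and $|\theta_2-w_2|\le K|w_1|$ can be approached in a short time $T$ by static controls of size $O(1/T)$. The targets with $\theta_1\ne w_1$ in [12] are treated in long time, under further hypotheses. On the torus, Pozzoli [13] and then Beauchard, Perrin and Pozzoli [4] proved that every target can be approached in arbitrarily small time from large classes of initial states, with controls carried by finitely many Fourier modes. Their theorems give no estimate of the amplitude.

For additive controls, the blow-up of the cost in small time is a classical subject; see Seidman [14], Miller [10], and the two-term expansions of Trélat and Zuazua [15] in finite dimension. We know of no corresponding result for (1).

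We show that the cost is governed by the nodal sets $Z(w_1)$ and $Z(\theta_1)$. Put
$$L(T)=\log\frac1T+\frac12\log\log\frac1T .$$
Assume that $h=0$, that $f$ is pointwise with $f(0)=0$, and that both states are smooth and compatible, with nondegenerate nodal sets. Then $T\sqrt{M_\epsilon(T)}$ has the following values (Theorem 4).

| Nodal sets | $\epsilon=0$ | $\epsilon>0$ small and fixed |
|---|---|---|
| $Z(w_1)=Z(\theta_1)$ | $O(1)$ | $O(1)$ |
| $Z(w_1)\subsetneq Z(\theta_1)$ | $L(T)+O(1)$ | $\frac12L(T)+O(1)$ |
| $Z(w_1)\not\subset Z(\theta_1)$ | $L(T)+O(1)$ | $L(T)+O(1)$ |

Within each case, the unbounded terms do not depend on the states, the domain or the dimension. For the same equation we also obtain exact controllability in arbitrarily small time, by bounded controls, between smooth compatible states without zeros of infinite order.

Here is the heuristic behind $L(T)$. For $v=\lambda^2$, the function $e^{-\lambda t}w$ solves a wave equation with large damping. It therefore diffuses, as in [9], over a distance $r=\sqrt{T/\lambda}$. A simple zero can thus be filled up to the height $re^{\lambda T}$, and the equation $re^{\lambda T}=1$ gives $\lambda T=L(T)+O(1)$.

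Several ingredients come from earlier work. Adding $\lambda^2w^2$ to the energy is a classical device (see [17]). Balan, Chen and Wang [1] use a similar energy to find exact exponential growth rates in one dimension. The use of short impulses, and of controls obtained by dividing a source by the state, is taken from [8, 11, 12]. The idea of passing through a positive state appears in [4].

Section II proves the lower bounds for the general system (1). Section III constructs exact controls, shows that the lower bounds are attained, and ends with an example.

## II. Approximate controllability

### i. Preliminaries

We write $\Box=\partial_t^2-\Delta$ and $d(x)=\operatorname{dist}(x,\partial\Omega)$, and we set
$$\delta_\rho=\min(1,d/\rho),\qquad \Omega(x,\rho)=\Omega\cap B(x,\rho).$$
The letters $c,C$ denote positive constants, and $X\asymp Y$ means $cY\le X\le CY$. Let $\varphi>0$ be a first Dirichlet eigenfunction. Then $\varphi\asymp d$, and every smooth function on $\overline\Omega$ that vanishes on $\partial\Omega$ is a smooth multiple of $\varphi$.

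Fix $k=n+3$. We shall use the following assumptions on a state $y=(y_1,y_2)$.

$(\mathcal P_1)$: $y_1,y_2\in C^\infty(\overline\Omega)$, and $\Delta^jy_1=\Delta^jy_2=0$ on $\partial\Omega$ for $0\le 2j<k$.

$(\mathcal P_2)$: there is no point of $\overline\Omega$ at which both $y_1$ and $y_2$ vanish to infinite order.

$(\mathcal P_3)$: zero is a regular value of $g=y_1/\varphi$ on $\overline\Omega$ and of its restriction to $\partial\Omega$. For $n=1$ the latter means that $g\ne0$ on $\partial\Omega$.

The nodal set is $Z(y_1)=\{x\in\overline\Omega:g(x)=0\}$. Under $(\mathcal P_3)$ it is either empty or a hypersurface transverse to $\partial\Omega$. In the second case it is the closure of its part in $\Omega$, and $|g|\asymp\operatorname{dist}(\cdot,Z(y_1))$. Assumption $(\mathcal P_3)$ implies $(\mathcal P_2)$. It is generic, since by Sard's theorem it holds for $y_1-t\varphi$ for almost every $t$.

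**Lemma 1.** *Let $g\in C^\infty(\overline\Omega)$ vanish to order at most $m$ at each point, and put $J_\rho(x)=\sum_{|\alpha|\le m}\rho^{|\alpha|}|\partial^\alpha g(x)|$. For each integer $j\ge0$,*
$$\sup_{\Omega(x,\rho)}\varphi^j|g|\asymp(d(x)+\rho)^jJ_\rho(x),\qquad x\in\overline\Omega,\ 0<\rho\le1 .$$
*For $m=1$ one has $J_\rho\asymp|g|+\rho$.*

**Proof.** We have $J_\rho\ge c\rho^m$, which gives the last assertion. On $\Omega(x,\rho)$, the function $g$ differs from its Taylor polynomial of degree $m$ at $x$ by $O(\rho^{m+1})$. This gives the upper bound.

The set $\Omega(x,\rho)$ contains a ball of radius $c\rho$ on which $d\ge c(d(x)+\rho)$. By equivalence of norms on polynomials, the supremum of $|g|$ on this ball is at least $cJ_\rho(x)-C\rho^{m+1}$. This gives the lower bound for small $\rho$. For the remaining $\rho$ it follows by monotonicity of the supremum. ∎

Throughout the paper, the parameters $T,\lambda,r$ satisfy
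$$0<T\le1,\qquad\lambda\ge1/T,\qquad r=\sqrt{T/\lambda},\qquad\text{hence}\quad r^2\le1/\lambda\le r\le T.\tag{2}$$
Note that $\log\frac1r=\log\frac1T+\frac12\log(\lambda T)$. Consequently, given $\kappa>0$ and $C$, there is $C'$ such that for small $T$
$$\lambda T\ge\kappa\log\tfrac1r-C\ \Longrightarrow\ \lambda T\ge\kappa L(T)-C',\tag{3}$$
$$\lambda T=\kappa L(T)+C'\ \Longrightarrow\ \lambda T\ge\kappa\log\tfrac1r+C.\tag{4}$$
For (3), one first obtains $\lambda T\ge\kappa\log\frac1T-C$ and then inserts this into $\log(\lambda T)$.

We extend functions by zero outside $\Omega$. Introduce the probability density
$$\omega(z)=r^{-n}\exp\big(-2(|z_1|+\dots+|z_n|)/r\big)$$
and the local energy
$$E(y;x)=\Big(\omega*\big[y_1^2+\lambda^{-2}(|\nabla y_1|^2+y_2^2)\big]\Big)(x).$$

**Lemma 2.** *Let $w$ solve (1) with $\langle v\rangle\le\lambda^2$, and let $(t_0,t_1)$ be $(0,T)$ or $(T,0)$. Then*
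$$E(y(t_1);x)\le Ce^{2\lambda T}\big(E(y(t_0);x)+(\omega*G)(x)\big),\qquad x\in\mathbb R^n,$$
*where $G\ge0$ and $\|G\|_{L^1}\le Cr^4(1+\|y(t_0)\|_H^2)$. If $f=0$, then $G=0$. The constant $C$ depends only on $\Omega,h,f$.*

**Proof.** Time reversal only changes the sign of $h$, so we take $t_0=0$. Write $E(t)=E(y(t);x)$ and $\omega_x=\omega(x-\cdot)$. Approximating the data and the source by smooth ones gives
$$\lambda^2E'=2\int\omega_x\big[(\lambda^2+v)w-hw_t+f(w)\big]w_t-2\int w_t\,\nabla\omega_x\cdot\nabla w .$$
Put $p(t)=\lambda+\|v(\cdot,t)\|_\infty/\lambda$ and $q=2\sqrt n/r$, so that $|\nabla\omega_x|\le q\omega_x$. We have
$$2|w_t|\big(p\lambda|w|+q|\nabla w|\big)\le\sqrt{p^2+q^2}\,\big(w_t^2+\lambda^2w^2+|\nabla w|^2\big),$$
$$\sqrt{p^2+q^2}\le p+\frac{q^2}{2\lambda}=p+\frac{2n}T .$$
Also $2|f(w)w_t|\le Tf(w)^2+w_t^2/T$. Hence
$$E'\le(p+C/T)E+T\lambda^{-2}\,\omega*f(w)^2 .$$
Let $P(t)=\int_0^tp$, so that $P(T)\le2\lambda T$. Gronwall's inequality gives
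$$e^{-P(t)}E(t)\le C\Big(E(0)+T\lambda^{-2}\int_0^te^{-P(s)}\,\omega*f(w(s))^2\,ds\Big).$$
This is the required estimate, with $G=T\lambda^{-2}\int_0^Te^{-P}f(w)^2\,ds$.

To bound $G$, integrate the last inequality in $x$ and use $\|f(w)\|_{L^2}^2\le C(1+\|w\|_{L^2}^2)$. A second application of Gronwall's inequality gives $e^{-P(t)}\|w(t)\|_{L^2}^2\le C(1+\|y_0\|_H^2)$. The bound follows because $T^2\lambda^{-2}=r^4$. ∎

### ii. Controls of low amplitude

We first show that the hypotheses of [12, Theorem 1] are necessary at the amplitude used there.

**Theorem 1.** *Let $y_0,\theta\in H$.*

*(i) If $\theta_1\ne w_1$, there is $c>0$ such that $\overline M_\epsilon(T)\ge c/T^2$ for all sufficiently small $\epsilon\ge0$ and $T>0$.*

*(ii) Suppose that $T_j\to0$, that $\langle v_j\rangle\le K/T_j$, and that the corresponding states at time $T_j$ tend to $\theta$. Then $\theta_1=w_1$ and $|\theta_2-w_2|\le K|w_1|$ a.e.*

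**Proof.** Put $I=T\langle v\rangle$ and $Y=\max_t\|y(t)\|_H$. Then $\|w(t)-w_1\|_{L^2}\le TY$, and Duhamel's formula gives
$$Y\le C+CI(1+TY)+CT(1+Y).$$
If $T$ and $TI$ are small, then $Y\le C(1+I)$, and so $\|w(t)-w_1\|_{L^2}\le C(T+TI)$. This proves (i), as well as the equality $\theta_1=w_1$ in (ii).

If $I\le K$, testing the equation with $\psi\in C_c^\infty(\Omega)$ gives
$$\int_\Omega(w_t(T)-w_2)\psi=\int_0^T\!\!\int_\Omega vw_1\psi+O(T).$$
In the limit, $|\int(\theta_2-w_2)\psi|\le K\int|w_1||\psi|$ for every such $\psi$. This proves (ii). ∎

### iii. The cost of changing the nodal set

**Theorem 2.** *Let $y_0$ and $\theta$ satisfy $(\mathcal P_1)$ and $(\mathcal P_3)$. There are $\epsilon_0,T_0,C>0$ such that the following holds for (1) when $0\le\epsilon\le\epsilon_0$ and $0<T\le T_0$.*

*(i) If $Z(w_1)\not\subset Z(\theta_1)$, then $T\sqrt{\overline M_\epsilon(T)}\ge L(T)-C$.*

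*(ii) If $Z(\theta_1)\not\subset Z(w_1)$, then $T\sqrt{\overline M_\epsilon(T)}\ge\frac12L(T)-C$ and $T\sqrt{\overline M_0(T)}\ge L(T)-C$.*

**Proof.** Let $v$ be a control with $\|y(T)-\theta\|_H\le\epsilon$, and take $\lambda=\max(1/T,\sqrt{\langle v\rangle})$. By (3), it suffices to prove that $\lambda T\ge\kappa\log\frac1r-C$ for the stated $\kappa\in\{\frac12,1\}$. For small $T$ this also forces $\lambda^2=\langle v\rangle$.

Write $x=(x',x_n)$. When $n=1$, the variable $x'$ ranges over one point of unit mass. For a nonnegative $G\in L^1(\mathbb R^n)$, put $G^*(x')=\sup_{x_n}(\omega*G)(x)$. Bounding the last factor of $\omega$ by $1/r$ gives
$$\int G^*\,dx'\le r^{-1}\|G\|_{L^1}.\tag{5}$$
The function $\bar w=\omega*w(T)$ is continuous. Since $r\le T$, it satisfies
$$\int\sup_{x_n}|\bar w-\theta_1|^2\,dx'\le\|\bar w-\theta_1\|^2_{H^1(\mathbb R^n)}\le C\epsilon^2+o(1)\qquad(T\to0),\tag{6}$$
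uniformly in $v$.

**Case 1.** $Z(w_1)\not\subset Z(\theta_1)$.

At some point of $\Omega$ we have $w_1=0$, $\theta_1\ne0$ and, after renumbering the coordinates, $\partial_nw_1\ne0$. Choose a closed box $Q'\times[\alpha,\beta]\subset\Omega$ in which $|\theta_1|\ge2c_0>0$ and every vertical segment contains a zero of $w_1$.

By (6), for small $\epsilon$ and $T$ there is $S\subset Q'$ with $|S|\ge|Q'|/2$ such that $|\bar w-\theta_1|\le c_0$ above $S$. Let $x$ be a zero of $w_1$ in the box, with $x'\in S$. Since $w_1$ is Lipschitz and $w_2$ is bounded,
$$E(y_0;x)\le C(r^2+\lambda^{-2})\le Cr^2 .$$
By Jensen's inequality and Lemma 2,
$$c_0^2\le\bar w(x)^2\le E(y(T);x)\le Ce^{2\lambda T}\big(r^2+G^*(x')\big).$$
Integrating over $S$ and using (5), we get $1\le Ce^{2\lambda T}r^2$. This proves (i).

**Case 2.** $Z(\theta_1)\not\subset Z(w_1)$.

Now choose the box so that $|w_1|\ge2c_0$ in it, with $\theta_1\ge2c_0$ on one horizontal face and $\theta_1\le-2c_0$ on the other. Define $S$ as before. Above each $x'\in S$, the function $\bar w$ has a zero $x$ in the box.

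The measure $\frac12e^{-|t|}dt$ satisfies Poincaré's inequality with constant $4$, and so do its products [5]. After scaling, this reads
$$\omega*w(T)^2\le\bar w^2+r^2\,\omega*|\nabla w(T)|^2 .$$
Hence $E(y(T);x)\le2r^2G_1^*(x')$, where $G_1=|\nabla w(T)|^2+w_t(T)^2$ is bounded in $L^1$. Lemma 2, used backward in time, gives for small $T$
$$c_0^2\le E(y_0;x)\le Ce^{2\lambda T}\big(r^2G_1^*(x')+G^*(x')\big).$$
Integrating over $S$, we get $1\le Ce^{2\lambda T}r$. This is the first bound in (ii). The second follows by applying Case 1 to the time-reversed system. ∎

## III. Exact controllability

### i. Preliminaries

We measure the local size of a state by
$$\Phi_{\rho,\tau}(y;x)=\sup_{\Omega(x,\rho)}\big(|y_1|+\tau|y_2|\big).$$
Let $A\ge1$. A nonzero state satisfying $(\mathcal P_1)$ is called *$(A,r)$-regular* if
$$\rho^{|\alpha|}\big(|\partial^\alpha y_1(z)|+\tau|\partial^\alpha y_2(z)|\big)\le A\Big(1+\frac{|z-x|}\rho\Big)^A\Phi_{\rho,\tau}(y;x)\tag{7}$$
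for all $x,z\in\overline\Omega$, $|\alpha|\le k$, $0<\rho\le r$ and $r^2\le\tau\le1$.

**Lemma 3.** *If $y$ satisfies $(\mathcal P_1)$ and $(\mathcal P_2)$, there is $A$ such that $y$ is $(A,r)$-regular for every $r\in(0,1]$.*

**Proof.** By compactness, $y$ vanishes to order at most some $m$ at every point. Put $Y=(y_1,\tau y_2)$, $m'=m+k+2$ and
$$J=\sum_{|\beta|\le m'}\rho^{|\beta|}|\partial^\beta Y(x)|.$$
Since $\tau\ge\rho^2$, we have $J\ge c\rho^{m+2}\ge c\rho^{m'}$. Taylor's formula, applied to a smooth extension of $Y$, bounds the left side of (7) by $C(1+|z-x|/\rho)^{m'+1}J$.

As in Lemma 1, $\Phi_{\rho,\tau}\ge cJ-C\rho^{m'+1}$. This is at least $cJ/2$ for $\rho\le\rho_0$, if $\rho_0$ is small. For $\rho\ge\rho_0$ we have $\Phi_{\rho,\tau}\ge\Phi_{\rho_0,\rho_0^2}\ge c$ and $J\le C$. ∎

From here to the end of the proof of Theorem 3, constants depend only on $\Omega$ and $A$ unless indicated otherwise.

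By (7), $\Phi=\Phi_{\rho,\tau}(y;x)$ is positive. It changes by a bounded factor when $x$ moves by $O(\rho)$ or when $\rho$ is multiplied by a fixed constant. Moreover $|y_1|+\tau|y_2|$, extended by zero, has Lipschitz constant at most $C\Phi/\rho$ on $B(x,3\rho)$. It follows that
$$|y_1|+\tau|y_2|\le C\delta_\rho\Phi\quad\text{on }\Omega(x,\rho),\tag{8}$$
$$|y_1|+\tau|y_2|\ge\Phi/2\ \text{ and }\ d\ge c\rho\quad\text{on some ball of radius }c\rho\text{ in }\Omega(x,2\rho).\tag{9}$$

We use the following known estimate for the Dirichlet heat kernel of a smooth bounded domain ([7, 16]; see [6] for this form). For $0<s\le1$,
$$c\,e^{-C|x-z|^2/s}\le\frac{s^{n/2}\,p_s(x,z)}{\delta_{\sqrt s}(x)\,\delta_{\sqrt s}(z)}\le C\,e^{-c|x-z|^2/s}.\tag{10}$$
By scaling, (10) holds with the same constants in $\rho^{-1}\Omega$ for $0<\rho\le1$. These domains are uniformly smooth, so local elliptic and parabolic estimates up to the boundary are also uniform in $\rho$.

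**Lemma 4.** *Let $y$ be $(A,r)$-regular, let $r^2\le\tau\le1$, and put $u(s)=e^{s\Delta}(|y_1|+\tau|y_2|)$. For $0<s\le r^2$, one has in $\Omega$*
$$u(s)\asymp\delta_{\sqrt s}\,\Phi_{\sqrt s,\tau}(y;\cdot),\qquad u(s)\le Cu(r^2),\tag{11}$$
$$s|u_s|+s^2|u_{ss}|\le Cu,\qquad\sqrt s\,|\nabla\log(u/\varphi)|\le C.\tag{12}$$

**Proof.** The first relation in (11) follows from (10), with (7) for the upper bound and (9) for the lower bound. For $\rho\le r$, inequality (8) at scale $r$ gives
$$\Phi_{\rho,\tau}\le C\min\big(1,(d+\rho)/r\big)\,\Phi_{r,\tau}.$$
Since $\delta_\rho\,(d+\rho)\le2d$, the second relation follows.

Fix $x$ and $s$, and put $\Phi=\Phi_{\sqrt s,\tau}(y;x)$. By (11), $u\le C\Phi$ on $[s/2,s]\times\Omega(x,3\sqrt s)$. Parabolic regularity gives
$$|\partial_s^j\partial^\alpha u(s)|\le Cs^{-j-|\alpha|/2}\Phi\quad\text{on }\Omega(x,2\sqrt s),\qquad j,|\alpha|\le2 .$$
This proves (12) when $d(x)\ge\sqrt s$.

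Let $d=d(x)<\sqrt s$. Each $\partial_s^ju$ vanishes on $\partial\Omega$, so $|\partial_s^ju(s,x)|\le Cs^{-j-1/2}d\,\Phi\le Cs^{-j}u$. At a nearest boundary point, $u$ and $\varphi$ vanish and their gradients are normal. Taylor expansion at that point gives
$$|\varphi\nabla u-u\nabla\varphi|(x)\le Cd^2\Phi/s,$$
because the terms of first order in $d$ cancel. Dividing by $u\varphi\asymp d^2\Phi/\sqrt s$ completes the proof. ∎

A *free wave* will mean a solution of $\Box W=0$ with the Dirichlet condition. In a dilated domain $\Omega'=\rho^{-1}\Omega$, $0<\rho\le1$, we write $\delta=\min(1,\operatorname{dist}(\cdot,\partial\Omega'))$.

**Lemma 5.** *Let $m>0$ satisfy $m(z)\le A'e^{|z-x|}m(x)$ on $\Omega'$. Let $W$ be a free wave in $\Omega'$ whose initial data satisfy $(\mathcal P_1)$ and have all derivatives of order at most $k$ bounded pointwise by $m$. Then $W$ is $C^2$ up to the boundary, and for $t\ge0$*
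$$|\partial_{t,x}^\beta W|\le Ce^{2t}m\quad(|\beta|\le2),\qquad|W|+|W_t|\le Ce^{2t}\delta m,$$
*where $C$ depends only on $\Omega$ and $A'$.*

**Proof.** By $(\mathcal P_1)$, the functions $\partial_t^jW$ with $j<k$ are free waves of finite energy. Their energies in $\Omega'(x,2)$ at time $t$ are at most their initial energies in $\Omega'(x,t+2)$. The local $L^2$ norm of $W$ itself is bounded by integrating $W_t$ in time.

Local elliptic regularity for $\Delta\partial_t^jW=\partial_t^{j+2}W$ then gives
$$\|\partial_t^jW(t)\|_{H^{k-j}(\Omega'(x,1))}\le C(1+t)^{n/2+1}e^t\,m(x),\qquad j\le k .$$
Since $k>n/2+2$, Sobolev's inequality gives the first bound. The second follows because $W$ and $W_t$ vanish on $\partial\Omega'$. ∎

### ii. Reaching a positive state

The next lemma removes all interior zeros in a time of order $\rho$, with a control of order $\rho^{-2}$. It changes the local size of the state only by a bounded factor.

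**Lemma 6.** *There is $K=K(\Omega,A)\ge2$ with the following property. Let $y$ be $(A,r)$-regular and let $r^2\le\rho\le r$. Then there is $w\in W^{2,\infty}(\Omega\times(0,K\rho))$, zero on $\partial\Omega$ and with initial state $y$, such that $|\Box w|\le C\rho^{-2}|w|$ a.e. and*
$$w\asymp\delta_\rho\Phi_{\rho,\rho}(y;\cdot),\qquad\rho|w_t|\le Cw\qquad\text{for }(K-1)\rho\le t\le K\rho .$$

**Proof.** Divide $x$ and $t$ by $\rho$. The domain becomes $\Omega'$ and the data become $Y=(y_1(\rho\,\cdot),\rho y_2(\rho\,\cdot))$. Put $m(x)=\sup_{\Omega'(x,1)}(|Y_1|+|Y_2|)$. By (7),
$$|\partial^\alpha Y|\le Cm\quad(|\alpha|\le k),\qquad m(z)\le C(1+|z-x|)^Am(x).$$
So Lemma 5 applies to the free wave $W$ with data $Y$. We shall add sources supported where the solution stays away from zero.

Fix $\psi\in C_c^\infty(B(0,1);[0,1])$ equal to $1$ on $B(0,1/2)$. Fix also a smooth $\chi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$.

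**Step 1. A net of points where $W$ is not small.**

For a suitable $c_1>0$, every closed unit ball centred in $\Omega'$ contains a point where $|Y_1|+|Y_2|\ge c_1m$. Among such points choose a maximal family $(x_j)$ with mutual distances at least $4$, and put $m_j=m(x_j)$. Every point of $\Omega'$ is within distance $5$ of some $x_j$, and
$$\sum_jm_je^{-|x-x_j|}\le Cm(x).\tag{13}$$

At $(x_j,0)$ we have $|W|+|W_t|\ge c_1m_j$, while $|W_{tt}(x_j,t)|\le Cm_j$ for $0\le t\le1$. Hence $|W(x_j,t_j)|\ge cm_j$ for some $t_j\in[0,1/2]$. By Lemma 5 there is $\eta=\eta(\Omega,A)\in(0,1/16)$ such that $B(x_j,8\eta)\subset\Omega'$ and
$$|W|\ge\eta m_j\quad\text{on }B(x_j,8\eta)\times[t_j,t_j+\eta].$$

**Step 2. Impulses create positive spots.**

Let $U_j$ be the free wave with data $\big(0,\psi((x-x_j)/(6\eta))\big)$ at time $t_j$. By finite propagation, it is supported in $|x-x_j|\le6\eta+|t-t_j|$, and it equals $t-t_j$ on $B(x_j,\eta)\times[t_j,t_j+2\eta]$.

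Choose $C_1$ such that $|W|\le(C_1-1)m_j$ on $\Omega'(x_j,1)\times[0,1]$ for all $j$. For $0<\sigma\le\eta$, set
$$V=W+\frac{C_1}\eta\sum_jm_j\,\chi\Big(\frac{t-t_j}\sigma\Big)U_j .$$
The terms of the sum have disjoint supports for $t\le1$. The source $\Box V$ vanishes outside the cylinders
$$Q_j=B(x_j,7\eta)\times[t_j,t_j+\sigma],$$
and $|U_j|\le C\sigma$ on $Q_j$. Fix $\sigma$ so small that $|V|\ge\eta m_j/2$ on each $Q_j$. Since $|\Box V|\le Cm_j$ there, we get $|\Box V|\le C|V|$.

Put $s_j=t_j+\eta$. The choice of $C_1$ gives
$$V\ge m_j\quad\text{on }B(x_j,\eta)\times[s_j,s_j+\eta].\tag{14}$$
Applying Lemma 5 to $U_j$ with the weight $e^{-|x-x_j|}$ and using (13), we also get
$$|V|+|V_t|\le Ce^{2t}\delta m .\tag{15}$$

**Step 3. Positive waves grow from these spots.**

Let $\mu\ge2/\eta$ be a large parameter. Until it is fixed, we display the dependence of constants on it. Put $\psi_j=\psi(\mu(x-x_j))$ and
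$$\phi_j=(\mu^2-\Delta)^{-1}\psi_j=\int_0^\infty e^{-\mu^2s}e^{s\Delta}\psi_j\,ds\ge0 .$$
Use (10) first for $\mu^{-2}/2\le s\le\mu^{-2}$, and then for $1/2\le s\le1$. This gives
$$\phi_j\ge c\mu^{-2}\ \text{ on }\operatorname{supp}\psi_j,\qquad\phi_j\ge c_\mu\delta\ \text{ on }\Omega'(x_j,6).\tag{16}$$
For every unit vector $\xi$, the function $\exp(1-\xi\cdot(x-x_j))$ is a positive supersolution of the equation for $\phi_j$. Thus $\phi_j\le e^{1-|x-x_j|}$, and elliptic regularity gives
$$|\partial^\alpha\phi_j|\le C\mu^Ce^{-|x-x_j|},\qquad|\alpha|\le k.\tag{17}$$
Near the boundary $\Delta\phi_j=\mu^2\phi_j$, so $(\phi_j,\mu\phi_j)$ satisfies $(\mathcal P_1)$. Let $R_j$ be the free wave with these data at time $s_j$. Define $w=V+P-R$, where
$$P=e^{-\mu\eta/2}\sum_jm_j\mathbf 1_{t\ge s_j}\,e^{\mu(t-s_j)}\phi_j,\qquad R=e^{-\mu\eta/2}\sum_jm_j\mathbf 1_{t\ge s_j}\,R_j .$$
The $j$-th term of $P-R$ has zero Cauchy data at $s_j$. Hence $w$ is of class $W^{2,\infty}$ on bounded time intervals, it has initial state $Y$, and
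$$\Box w=\Box V+e^{-\mu\eta/2}\sum_jm_j\mathbf 1_{t\ge s_j}\,e^{\mu(t-s_j)}\psi_j .$$
Lemma 5, (13) and (17) give, for $t$ different from the $s_j$,
$$|R|+|R_t|\le C\mu^Ce^{-\mu\eta/2}e^{2t}\delta m.\tag{18}$$

By finite propagation, $P-R$ vanishes on every $Q_j$. So $|\Box w|\le C|w|$ there.

The rest of the source lies in the sets $\operatorname{supp}\psi_j\times[s_j,\infty)$. On such a set, write $t'=t-s_j$. By (16),
$$P\ge c\mu^{-2}e^{\mu(t'-\eta/2)}m_j\ge c\mu^{-2}|\Box w| .$$
If $t'\le\eta$, then (14) and (18) give $V-R\ge0$ for large $\mu$. If $t'\ge\eta$, then $P\ge c\mu^{-2}e^{\mu t'/2}m_j$, and (15), (18) give
$$|V|+|R|\le Ce^{2t'}m_j\le P/2$$
for large $\mu$, uniformly in $t'$. In both cases $w\ge P/2$. We fix such a $\mu=\mu(\Omega,A)$ and obtain $|\Box w|\le C|w|$ a.e.

Finally, for $t\ge1$ we have $P_t=\mu P$, and $P\asymp e^{\mu t}\delta m$ by (13), (16) and (17). Since $\mu>2$, the terms (15) and (18) are at most $P/4$ on $[K-1,K]$ when $K$ is large. Returning to the original variables proves the lemma. ∎

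### iii. A reachability criterion

**Theorem 3.** *Let $h=0$ and $f=0$. For every $A$ there is $C_0=C_0(\Omega,A)$ with the following property. Let $T,\lambda,r$ satisfy (2), let $y_0$ and $\theta$ be $(A,r)$-regular, and put*
$$D=\sup_{x\in\Omega}\left|\log\frac{\Phi_{r,1/\lambda}(\theta;x)}{\Phi_{r,1/\lambda}(y_0;x)}\right| .$$

*(i) If a control with $\langle v\rangle\le\lambda^2$ steers $y_0$ exactly to $\theta$ in time $T$, then $D\le\lambda T+C_0$.*

*(ii) If $D\le\lambda T-C_0$, then a control with $\|v\|_{L^\infty}\le\lambda^2$ steers $y_0$ exactly to $\theta$ in time $T$.*

**Proof.** By (2), (7) and (9), both states satisfy $E(y;x)\asymp\Phi_{r,1/\lambda}(y;x)^2$ in $\Omega$. So (i) follows from Lemma 2, used in both time directions.

For (ii), it suffices to find $w\in W^{2,\infty}$, zero on $\partial\Omega$, with the prescribed end states and with $|\Box w|\le\lambda^2|w|$ a.e. Indeed, set $v=\Box w/w$ where $w\ne0$, and $v=0$ elsewhere. By uniqueness, $w$ is then the solution of (1).

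Let $K$ be given by Lemma 6, and put $\rho=N/\lambda$. The number $N\ge1$ will be chosen large, and $C_0$ will be chosen after $N$. The constants $c,C$ below do not depend on $N$. Since $\lambda T\ge C_0$, we may assume that
$$\rho^2\le r^2/2,\qquad K\rho\le T/4 .$$
In particular $r^2\le\rho\le r$.

**Step 1. A positive function with nearly maximal growth.**

Let $u(s)=e^{s\Delta}(|w_1|+\rho|w_2|)$. For $0\le t\le T$, put $t'=\max(t-K\rho,0)$ and
$$s(t)=\rho^2+\frac t{2\lambda},\qquad\Lambda(t)=\frac{\lambda t'^2}{\rho+t'},\qquad a(x,t)=e^{\Lambda(t)}u(s(t),x).$$
Then $\rho^2\le s(t)\le r^2$, so Lemma 4 applies. With $\nu=\rho^2/(\rho+t')^2\in(0,1]$, we have
$$\Lambda'=\lambda(1-\nu),\qquad0\le\Lambda''\le2\lambda^2\nu/N,\qquad\Lambda\ge\lambda(t'-\rho).$$
Since $u_s=\Delta u$,
$$\frac{\Box a}a=\Lambda'^2+\Lambda''-\nu\,\frac{u_s}u+\frac{u_{ss}}{4\lambda^2u}.\tag{19}$$
We have $1/s\le\lambda^2/N^2$. Also $\lambda s\ge(\rho+t')/2$, so $(\lambda s)^{-2}\le4\lambda^2\nu/N^2$. Therefore (12) gives
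$$\Big|\frac{\Box a}a-\Lambda'^2\Big|\le\frac{C\lambda^2\nu}N,\qquad\Big|\frac{a_t}a-\Lambda'\Big|+\Big|\nabla\log\frac a\varphi\Big|\le\frac{C\lambda}N.\tag{20}$$
As $\Lambda'^2\le\lambda^2(1-\nu)$, it follows that $\Box a\le\lambda^2a$ for large $N$.

Make the same construction from $\theta$, and replace $t$ by $T-t$. Call the resulting function $b$.

**Step 2. A smooth minimum of $a$ and $b$.**

Choose a smooth concave function $\gamma$ with $\gamma(\ell)=\min(\ell,0)$ for $|\ell|\ge10$ and $|\gamma''|\le1/10$. Put
$$\ell=\log(a/b),\qquad z=b\,e^{\gamma(\ell)} .$$
The quotients $a/\varphi$ and $b/\varphi$ belong to $W^{2,\infty}$ and are positive up to the boundary. So $z\in W^{2,\infty}$, and $z$ vanishes on $\partial\Omega$.

With $p=\gamma'(\ell)\in[0,1]$ and $q=\ell_t^2-|\nabla\ell|^2$, differentiation gives
$$\frac{\Box z}z=p\,\frac{\Box a}a+(1-p)\frac{\Box b}b-\big(p(1-p)+|\gamma''(\ell)|\big)q.\tag{21}$$
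Let $\mu_1=\Lambda'(t)$ and $\mu_2=\Lambda'(T-t)$. Both lie in $[0,\lambda]$. One of $t$ and $T-t$ is at least $(K+1)\rho$, so one of $\mu_1,\mu_2$ is at least $3\lambda/4$. By (20),
$$q=(\mu_1+\mu_2)^2+O(\lambda^2/N),$$
and hence $0\le q\le5\lambda^2$ for large $N$. Then (21) gives $\Box z/z\le\lambda^2$.

For the opposite bound, we use the identity
$$p\mu_1^2+(1-p)\mu_2^2-p(1-p)(\mu_1+\mu_2)^2=\big(p\mu_1-(1-p)\mu_2\big)^2 .$$
Together with (20) and (21), it gives $\Box z/z\ge-\lambda^2/2-C\lambda^2/N$. Thus $|\Box z|\le\lambda^2z$ for large $N$.

**Step 3. The function $z$ near the two ends.**

Let $t\le K\rho$. By (11),
$$a\le Cu(r^2)\le CN\,\delta_r\,\Phi_{r,1/\lambda}(y_0;\cdot).$$
Moreover $s(T-t)\ge r^2/4$ and $\Lambda(T-t)\ge\lambda T-(2K+1)N$. Hence
$$b\ge c\,e^{\lambda T-(2K+1)N}\,\delta_r\,\Phi_{r,1/\lambda}(\theta;\cdot).$$
It follows that $\ell\le D-\lambda T+CN\le-C_0+CN$. If $C_0$ is large in terms of $N$, this is at most $-10$, and so $z=a$ for $t\le K\rho$. In the same way, $z=b$ for $t\ge T-K\rho$.

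**Step 4. Connection to the end states.**

Let $w^0$ be the function given by Lemma 6 for $y_0$. For $(K-1)\rho\le t\le K\rho$ we have $\Lambda=0$ and $\rho^2\le s(t)\le(1+K)\rho^2$. By (11), (12) and (19), on this interval
$$a\asymp\delta_\rho\Phi_{\rho,\rho}(y_0;\cdot)\asymp w^0,\qquad\rho|a_t|+\rho^2|\Box a|\le Ca .$$
Put $\chi_1(t)=\chi(t/\rho-K+1)$ and
$$w=(1-\chi_1)w^0+\chi_1a\qquad\text{for }0\le t\le K\rho .$$
Then $|\Box w|\le C\rho^{-2}|w|=C\lambda^2N^{-2}|w|$, which is at most $\lambda^2|w|$ for large $N$.

On $[T-K\rho,T]$, use the same construction in reversed time, starting from $(\theta_1,-\theta_2)$. Between the two intervals, take $w=z$. By Step 3 the three pieces join in $W^{2,\infty}$, and $w$ has all the required properties. ∎

### iv. Optimality of the lower bounds

We now make the following assumption on the equation.

$(\mathcal P_4)$: $h=0$ and $f(w)(x)=f_0(w(x))$, where $f_0:\mathbb R\to\mathbb R$ is Lipschitz and $f_0(0)=0$.

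**Theorem 4.** *Assume $(\mathcal P_4)$, and let $y_0$ and $\theta$ satisfy $(\mathcal P_1)$ and $(\mathcal P_2)$.*

*(i) For every $T\in(0,1]$, a bounded control steers $y_0$ exactly to $\theta$. Moreover $M_0(T)=O(T^{-2}\log^2\frac1T)$ as $T\to0$.*

*(ii) Suppose that both states also satisfy $(\mathcal P_3)$. There is $\epsilon_0>0$ such that, for each fixed $\epsilon\in[0,\epsilon_0]$,*
$$T\sqrt{M_\epsilon(T)}=\kappa L(T)+O(1)\qquad(T\to0),$$
*where*
$$\kappa=\begin{cases}0&\text{if }Z(w_1)=Z(\theta_1),\\ \frac12&\text{if }Z(w_1)\subsetneq Z(\theta_1)\text{ and }\epsilon>0,\\ 1&\text{in all other cases.}\end{cases}$$
*The same formula holds for $\overline M_\epsilon(T)$.*

**Proof.** Along any trajectory, $f_0(w)$ is the product of $w$ and a function bounded by the Lipschitz constant of $f_0$. Absorbing this function into $v$ changes the costs by at most that constant. So we may assume $f=0$.

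By Lemma 3, both states are $(A,r)$-regular with $A$ independent of $r$. By (7), their sizes satisfy $cr^{A+2}\le\Phi_{r,1/\lambda}\le C$. Hence $D\le(A+2)\log\frac1r+C$. For fixed $T$ this is $O(\log\lambda)$, so Theorem 3(ii) applies for large $\lambda$. Together with (4), this proves (i).

In (ii), the lower bounds are given by Theorem 2. It remains to bound $M_\epsilon$ from above. Write $w_1=\varphi g_0$ and $\theta_1=\varphi g_1$. We have $\lambda^{-1}(|w_2|+|\theta_2|)\le Crd$, so Lemma 1 gives
$$\Phi_{r,1/\lambda}(y_0;\cdot)\asymp(d+r)(|g_0|+r),\qquad\Phi_{r,1/\lambda}(\theta;\cdot)\asymp(d+r)(|g_1|+r).\tag{22}$$
Note also that $Z(w_1)\subset Z(\theta_1)$ implies $|g_1|\le C|g_0|$, by $(\mathcal P_3)$.

**Case 1.** $\kappa=0$.

Here $|g_0|\asymp|g_1|$, so $D\le C$. Theorem 3(ii) applies with $\lambda T$ equal to a large constant.

**Case 2.** $\kappa=1$.

By (22), $D\le\log\frac1r+C$. Theorem 3(ii) and (4) provide an exact control with $\lambda T=L(T)+C'$.

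**Case 3.** $\kappa=\frac12$.

We steer $y_0$ exactly to a nearby target which is steeper at its zeros. Let $\theta^r=(\theta_1+\zeta,\theta_2)$, where
$$\zeta=\eta\sqrt r\;\frac{\varphi^{k+1}}{(\varphi+r)^k}\;\frac{g_1}{\sqrt{g_1^2+r^2}} .$$
The first fraction and its gradient are bounded uniformly in $r$. The second fraction is bounded by $1$, and its gradient is at most $Cr^2(g_1^2+r^2)^{-3/2}$. The set $\{|g_1|<t\}$ has measure $O(t)$, so the square of this gradient has integral at most $C/r$. Thus $\|\zeta\|_{H_0^1}\le C\eta$. We fix $\eta>0$, independent of $r$, such that $\|\theta^r-\theta\|_H\le\epsilon$.

Next we check that $\theta^r$ is $(A',r)$-regular with $A'$ independent of $r$. The function $\zeta$ vanishes to order at least $k+1$ on $\partial\Omega$, so $(\mathcal P_1)$ holds. Write
$$\zeta=\eta\sqrt r\,\Gamma\varphi^{k+1}g_1,\qquad\Gamma=(\varphi+r)^{-k}(g_1^2+r^2)^{-1/2}.$$
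For $|\alpha|\le k$,
$$r^{|\alpha|}|\partial^\alpha\Gamma(z)|\le C\Gamma(z)\le C\big(1+|z-x|/r\big)^{k+1}\Gamma(x).$$
Lemma 3 applies to the fixed state $(\varphi^{k+1}g_1,0)$. By Leibniz's rule, $(\zeta,0)$ therefore satisfies (7) with a constant independent of $r$. Since $\zeta$ and $\theta_1$ have the same sign,
$$\Phi_{\rho,\tau}(\theta^r;x)\asymp\Phi_{\rho,\tau}(\theta;x)+\sup_{\Omega(x,\rho)}|\zeta| .$$
Adding the inequalities (7) for $\theta$ and for $(\zeta,0)$ gives (7) for $\theta^r$.

By Lemma 1, $\sup_{\Omega(x,r)}|\zeta|\asymp\sqrt r\,(d(x)+r)$, with constants depending on $\eta$. With (22), this gives
$$\frac{\Phi_{r,1/\lambda}(\theta^r;\cdot)}{\Phi_{r,1/\lambda}(y_0;\cdot)}\asymp\frac{|g_1|+\sqrt r}{|g_0|+r}.$$
Since $|g_1|\le C|g_0|$, this quotient lies between $c\sqrt r$ and $C/\sqrt r$. So $D\le\frac12\log\frac1r+C$ for the pair $(y_0,\theta^r)$. By (4), Theorem 3(ii) applies with $\lambda T=\frac12L(T)+C'$. ∎

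**Remark 1.** The cost measured by $T^{-1/p}\|v\|_{L^p(0,T;L^\infty(\Omega))}$, $1\le p\le\infty$, lies between $\overline M_\epsilon$ and $M_\epsilon$. It therefore has the same expansion. In particular, concentrating the control in short impulses improves neither of the two leading terms.

**Remark 2.** We do not identify the term $O(1)$. When $\kappa=0$ and $\theta_1\ne w_1$, Theorems 1 and 4 show that $M_\epsilon(T)\asymp T^{-2}$ for small $\epsilon$. For a damped equation or a nonlocal $f$, we have proved only the lower bounds.

### v. Example

Assume $(\mathcal P_4)$ and consider the string $\Omega=(0,\pi)$, with
$$y_0=(\sin px,0),\qquad\theta=(\sin qx,0),$$
where $p\ne q$ are positive integers. Both states satisfy $(\mathcal P_1)$ and $(\mathcal P_3)$. Their nodal sets differ, and the first is contained in the second exactly when $p$ divides $q$. Theorem 4 gives $T\sqrt{M_0(T)}=L(T)+O(1)$ and, for small fixed $\epsilon>0$,
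$$T\sqrt{M_\epsilon(T)}=\begin{cases}\frac12L(T)+O(1)&\text{if }p\text{ divides }q,\\ L(T)+O(1)&\text{otherwise.}\end{cases}$$
Thus approaching $\sin2x$ from $\sin x$ costs asymptotically one quarter as much as the reverse transfer.

Degenerate zeros cost more. In any dimension, let $y_0=(w_1,0)$ satisfy $(\mathcal P_1)$ and $(\mathcal P_2)$, and let $\theta=(\varphi,0)$. Suppose that the largest vanishing order of $w_1/\varphi$ on $\overline\Omega$ is $m\ge1$. In Lemma 1 we then have $\min J_r\asymp r^m$ and $\max J_r\asymp1$, so that $D=m\log\frac1r+O(1)$. After absorbing $f$ into the control as above, the two parts of Theorem 3, with (3) and (4), give
$$M_0(T)=\frac{m^2}{T^2}\Big(\log\frac1T+\frac12\log\log\frac1T+O(1)\Big)^2 .$$
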